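\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\m}{\mathbf{m}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LB}{\mathrm{LB}}

\begin{document}

\title[Cycles with Minimal Variance beyond Two Symbols]{Cycles with Minimal Variance beyond Two Symbols: Fast Algorithms and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symbols with prescribed multiplicities are to be arranged around a cycle of length $N$, minimizing the variance of the distances between consecutive instances of the same symbol. For two symbols, a Euclidean algorithm returns a cycle in which every distance is a rounding of its average. Call a multiplicity vector tight if it admits such a cycle. We prove that a set of natural numbers is context-sensitive if and only if it is the set of values $t$ at which some vector $\m(t)$ of integer polynomials is tight. The construction is stable under scaling of the multiplicities. Consequently, for every sufficiently large fixed alphabet, the minimal variance is PSPACE-hard to approximate within $N^{-\alpha}$ for any $\alpha>0$, and it is undecidable whether a polynomial family is always tight. On the other hand, for every fixed alphabet, an optimal cycle is computed in time polynomial in $\log N$ and in the largest average distance. A cycle within an additive error $\varepsilon$ of the optimum is computed in time polynomial in $\log N$ and $1/\varepsilon$.
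\end{abstract}

\maketitle

\section{Introduction}

Suppose that $n$ symbols are placed around a circle, the $k$th one $m_k$ times, for a total of $N$ positions. Each instance of a symbol lies at some distance from the next instance of that symbol, and the variance of these distances measures how uneven the arrangement is. The \emph{Cyclic Sequencing Problem} of Ghezzi and Baldacci \cite{GB} asks for a cycle of minimal variance. They solve it for two symbols by a variant of Euclid's algorithm, which writes the optimum as a short product of nested powers. Their optimality condition requires every distance of the $k$th symbol to be $\lfloor N/m_k\rfloor$ or $\lceil N/m_k\rceil$. The binary cycles so obtained are the Euclidean rhythms of Demaine et al.\ \cite{Demaine}.

The variance in \cite{GB} is defined for any alphabet, but beyond two symbols only a mixed integer quadratic program is offered. Two questions are left open. Which multiplicities allow the optimality condition to be met? And does each alphabet have its own Euclidean algorithm, with running time polynomial in $\log N$? We show that, for large alphabets, the first question encodes arbitrary computations in linear space, so that the answer to the second is negative unless $\mathsf{P}=\mathsf{PSPACE}$. We also show that logarithmic running time survives, for every fixed alphabet, if no symbol is very rare or if a small error is tolerated.

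An equivalent objective was studied earlier by Corominas, Kubiak and Moreno Palli \cite{CKM} under the name of response time variability. They solve the binary case, give a dynamic program that is polynomial in $N$ for fixed $n$, and prove NP-hardness when $n$ is part of the input. NP-hardness is also known for scheduling with exact periods \cite{Mok,BBNS}. For pinwheel scheduling, where distances are only bounded from above, Kleinberg and Mishra \cite{KM} proved NP-hardness, and Fotakis et al.\ \cite{Fotakis} proved PSPACE-completeness. All these reductions use a growing number of symbols. For pinwheel scheduling this is unavoidable: with a fixed number of tasks the feasible instances form an upward closed set, which has finitely many minimal elements.

Fixing the number of types often makes a problem with binary-encoded multiplicities tractable, as Goemans and Rothvo\ss\ \cite{GR} proved for bin packing. Kouteck\'y and Zink \cite{KZ} show NP-hardness of makespan minimization with six job types, but their input includes an unbounded list of machine speeds. In the hard instances of the present work, the whole input is a fixed number of integers, with no weights or costs.

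Several known ideas are used below. The exact algorithm adapts the normal form of Kopczy\'nski and To \cite{KT} for letter counts of finite automata. Controlling conflicts between periodic symbols through private coprime factors goes back to \cite{Mok,BBNS}. Defining a relation inside a power of a graph is a standard device \cite{Geiger}, and the rigidity it requires here (Lemma \ref{th:rigid}) is the projectivity of circular graphs studied by Larose and Tardif \cite{LT}. Verifying many zero tests by one global count is in the spirit of Czerwi\'nski and Orlikowski \cite{CO}.

\subsection{Contributions of this paper}

Call $\m=[m_1,\ldots,m_n]$ \emph{tight} if some cycle meets the optimality condition above. Multiplicities are written in binary throughout.
\begin{itemize}
\item We characterize the sets $\{t\in\N : \m(t)\text{ is tight}\}$, where $\m(t)$ ranges over vectors of integer polynomials of any finite length that are positive on $\N$. They are exactly the context-sensitive sets (Theorem \ref{th:main}). In our construction the negative instances stay above the natural lower bound by a definite amount, however the multiplicities are scaled.
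\item We deduce that, for every fixed $n$ above an absolute constant, tightness is PSPACE-complete, the minimal variance is PSPACE-hard to approximate within $N^{-\alpha}$, and tightness of a whole polynomial family is undecidable (Corollaries \ref{th:hard} and \ref{th:undec}). The constant is very large, and no hardness is claimed for small alphabets.
\item For every fixed $n$, we compute an optimal cycle in time polynomial in $\log N$ and $N/\min_k m_k$ (Theorem \ref{th:exact}). For arbitrary multiplicities, we compute a cycle within $\varepsilon$ of the optimum in time polynomial in $\log N$ and $1/\varepsilon$ (Theorem \ref{th:approx}). For large $n$, neither $N/\min_k m_k$ nor $1/\varepsilon$ can be replaced by its logarithm unless $\mathsf{P}=\mathsf{PSPACE}$.
\end{itemize}

Section \ref{sec:notation} fixes the notation. The two algorithms are given in Sections \ref{sec:exact} and \ref{sec:approx}. Section \ref{sec:residue} turns a computation into a monotone lattice path with congruence constraints, and Section \ref{sec:mult} turns such paths into cycles. The main theorem follows in Section \ref{sec:main}, and applications are discussed in Section \ref{sec:apps}.

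\section{Notation and definitions}
\label{sec:notation}

Let $\N:=\{1,2,\ldots\}$, $\m\in\N^n$ and $N:=\sum_k m_k$. A \emph{cycle} for $\m$ is a map $C$ from $\Z_N$ to the alphabet $\{a_1,\ldots,a_n\}$ that takes the value $a_k$ exactly $m_k$ times. We also view it as an $N$-periodic sequence indexed by $\Z$. A \emph{gap} of $a_k$ is the closed interval between two consecutive instances of $a_k$, and $\Delta$ denotes its length. Gaps are always counted over one turn of the cycle.

The gap lengths of each symbol add up to $N$; this is the round trip lemma of \cite{GB}. Hence the mean of all lengths is $n$, and their variance is
\[
\sigma^2(C)=\frac1N\sum_{\text{all gaps}}\Delta^2-n^2 .
\]
A cycle is \emph{optimal} if it attains the minimal variance $\sigma^2_*(\m)$. Let
\[
\ell_k:=\lfloor N/m_k\rfloor,\qquad U_k:=N-m_k\ell_k,\qquad P:=\lceil N/\min\nolimits_k m_k\rceil\ge n .
\]

\begin{definition}
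A gap of $a_k$ is \emph{short} if $\Delta=\ell_k$, \emph{long} if $\Delta=\ell_k+1$, and \emph{bad} otherwise. A cycle is \emph{tight} if it has no bad gap, and $\m$ is tight if it has a tight cycle. The \emph{excess} and the \emph{dispersion} of $C$ are
\[
E(C):=\sum_k\sum_{\text{gaps of }a_k}(\Delta-\ell_k)(\Delta-\ell_k-1),\qquad
W(C):=\sum_k\sum_{\text{gaps of }a_k}\Big(\Delta-\frac N{m_k}\Big)^2 .
\]
\end{definition}

In a tight cycle, $a_k$ has exactly $U_k$ long gaps. Expanding the two sums gives
\begin{equation}\label{eqn:lb}
\sigma^2(C)=\LB(\m)+\frac{E(C)}N=\sum_k\frac N{m_k}-n^2+\frac{W(C)}N,
\end{equation}
where $\LB(\m):=\sum_k\big(2\ell_k+1-\ell_k(\ell_k+1)m_k/N\big)-n^2$. Every term of $E(C)$ is nonnegative, and it vanishes exactly when the gap is not bad. Thus $\sigma^2_*(\m)\ge\LB(\m)$, with equality if and only if $\m$ is tight. The bound $\LB(\m)$ does not change when $\m$ is multiplied by $\kappa\in\N$.

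\begin{example}
Every binary vector is tight \cite{CKM,GB}. The vector $[3,2,1]$ is not, since $a_1$ and $a_2$ would fill a residue class modulo $2$ and one modulo $3$, and these classes meet.
\end{example}

A set $S\subseteq\N$ is \emph{context-sensitive} if the binary expansions of its elements form a context-sensitive language. By Kuroda's theorem \cite{Kuroda}, this means that $t\in S$ is accepted by a nondeterministic Turing machine using space $O(\log t)$.

\section{An exact algorithm}
\label{sec:exact}

In this section and the next, $n$ is fixed, and all implied constants and exponents may depend on it.

\begin{lemma}\label{th:maxgap}
In an optimal cycle, every gap has length less than $9P$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the largest length, attained by a gap of $a_k$. If $m_k\le2$, then $\Delta\le N\le2P$. Otherwise, among the $m_k-2$ instances of $a_k$ that are not ends of this gap, one has adjacent gaps of total length at most $2N/(m_k-2)\le6P$. Deleting this instance increases the sum of squared lengths by at most $18P^2$.

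Reinsert it in the middle of the longest gap. That gap is replaced by two of length at most $\Delta/2+1$, and one gap of each other symbol grows by one. The total change is at most
\[
18P^2-\Delta^2/2+2n\Delta+n+1 .
\]
Since $n\le P$, this is negative for $\Delta\ge9P$, contradicting optimality.
\end{proof}

\begin{theorem}\label{th:exact}
For fixed $n$, the minimal variance and an optimal cycle can be computed in time polynomial in $P$ and $\log N$. The cycle is returned in the form
\begin{equation}\label{eqn:form}
C=u_0v_1^{k_1}u_1\cdots v_r^{k_r}u_r,\qquad r\le n,
\end{equation}
where the words $u_i,v_i$ have length polynomial in $P$.
\end{theorem}

\begin{proof}
A \emph{state} records, for each symbol, the number of steps since its last instance, as an integer in $[0,9P)$. There are $q:=(9P)^n$ states. Reading $a_k$ resets the $k$th entry to zero and adds one to the others, provided that they stay in range. Its cost is $(1+\text{old $k$th entry})^2$. By Lemma \ref{th:maxgap}, optimal cycles correspond to the cheapest closed walks whose vector of symbol counts is $\m$.

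Take such a walk and mark one visit to each state on it. Between consecutive marks, cut out closed subwalks of length at most $q$ until fewer than $q$ steps remain. We are left with a closed walk of length at most $q^2$, the \emph{skeleton}, which still visits the same states.

The \emph{type} of a removed subwalk consists of its initial state and its count vector. There are at most $q(q+1)^n$ types. Fix a cheapest closed walk for each type that occurs. Any number $k_\tau$ of copies of each type $\tau$ can be inserted into the skeleton. Among the choices that give counts $\m$ at minimal cost, take the lexicographically largest vector $k$.

Let $B:=n!\,q^n$, and call $\tau$ heavy if $k_\tau\ge B$. Suppose that the count vectors of the heavy types are linearly dependent. By Cramer's rule they satisfy a nonzero integer relation $\lambda$ with $|\lambda_\tau|\le B$. Then $k+\lambda$ and $k-\lambda$ are both feasible, hence both optimal, and one of them is lexicographically larger than $k$. This is a contradiction. So some optimal cycle has the form \eqref{eqn:form}, with the $v_i$ closed walks having independent count vectors, and with all $u_i,v_i$ of length at most $T:=q^2+q^2(q+1)^nB$.

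Dynamic programming finds a cheapest walk for each pair of end states and each count vector of sum at most $T$. Now enumerate $r$, the end states, and the count vectors of all $u_i$ and $v_i$, those of the $v_i$ being independent. There are polynomially many choices. In each, the exponents are determined by a linear system. Return the cheapest choice for which they are nonnegative integers.
\end{proof}

\section{The Euclidean insertion algorithm}
\label{sec:approx}

Rare symbols make $P$ large. They can be set aside and put back by a binary Euclidean rhythm. Write $W_*(\m)$ for the minimal dispersion.

\begin{definition}
Let $C'$ be a cycle of length $N-\mu$. The \emph{Euclidean insertion} of $\mu$ instances of a new symbol is the cycle $C$ of length $N$ that has the new symbol at the positions $\lfloor rN/\mu\rfloor$, $0\le r<\mu$, and the entries of $C'$, in order, at the other positions.
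\end{definition}

\begin{lemma}\label{th:insert}
If $C$ has at most $n$ symbols, then $(1-\mu/N)\sqrt{W(C)}\le\sqrt{W(C')}+\sqrt{2n\mu}$.
\end{lemma}

\begin{proof}
A gap of length $\Delta$ of an old symbol $a_k$ contains $A=\Delta\mu/N+\theta$ new instances, with $|\theta|<1$. Its length in $C'$ is $\Delta'=\Delta-A$, so
\[
(1-\mu/N)(\Delta-N/m_k)=\big(\Delta'-(N-\mu)/m_k\big)+\theta .
\]
Over the gaps of $a_k$ we have $\sum\theta^2\le\sum|\theta|\le\sum(A+\Delta\mu/N)=2\mu$. The new symbol contributes at most $\mu$ to $W(C)$. The triangle inequality concludes the proof.
\end{proof}

Start with the most abundant symbol alone and insert the others in order of decreasing multiplicity. The factor $1-\mu/N$ is at least $1/2$ at each step, so $W_*(\m)=O(N)$.

\begin{lemma}\label{th:delete}
Let $\m'$ be obtained from $\m$ by removing a least entry $\mu$. Then $\sqrt{W_*(\m')}\le\sqrt{W_*(\m)}+O(\sqrt\mu)$.
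\end{lemma}

\begin{proof}
Let $a$ be the removed symbol, $p:=N/\mu\ge2$, and let $C$ be optimal for $\m$. By Lemma \ref{th:maxgap}, all gaps have length less than $14p$. Suppose that a gap of another symbol $a_k$ contains $A$ instances of $a$, and $s$ gaps of $a$ of length less than $p/2$. Then $A\le29+s$ and $A\le14p$, so $A^2\le29A+14ps$. The symbol $a$ has at most $4W(C)/p^2$ gaps of length less than $p/2$. Summing over the gaps of $a_k$ gives
\[
\sum A^2\le29\mu+56\,W(C)/p=O(\mu).
\]
Deleting $a$ replaces each length $\Delta$ by $\Delta-A$. Subtracting the mean is an orthogonal projection, so the vector of deviations of $a_k$ moves by at most $(\sum A^2)^{1/2}$ in Euclidean norm.
\end{proof}

Given $0<\delta\le1/n$, the algorithm has three steps.
\begin{enumerate}
\item Remove the symbols with $m_k<\delta N$, obtaining a vector $\m'$.
\item Compute an optimal cycle for $\m'$ by Theorem \ref{th:exact}.
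\item Put the removed symbols back by Euclidean insertions, in order of decreasing multiplicity.
\end{enumerate}

\begin{theorem}\label{th:approx}
For fixed $n$ and any $\varepsilon\in(0,1)$, one can compute, in time polynomial in $1/\varepsilon$ and $\log N$, the value $\sigma^2_*(\m)$ within $\varepsilon$ and a cycle $C$ with $\sigma^2(C)\le\sigma^2_*(\m)+\varepsilon$. The cycle is described by a word of the form \eqref{eqn:form} and fewer than $n$ Euclidean insertions.
\end{theorem}

\begin{proof}
The parameter $P$ of $\m'$ is at most $\lceil1/\delta\rceil$. All intermediate cycles have length at least $N/n$ and dispersion $O(N)$. By Lemmas \ref{th:insert} and \ref{th:delete}, each applied fewer than $n$ times,
\[
\sqrt{W_*(\m)}\le\sqrt{W(C)}\le\sqrt{W_*(\m')}+O(\sqrt{\delta N})\le\sqrt{W_*(\m)}+O(\sqrt{\delta N}).
\]
Hence both $W(C)$ and $W_*(\m')$ are within $O(\sqrt\delta\,N)$ of $W_*(\m)$. Take $\delta$ to be a small constant times $\varepsilon^2$, and use \eqref{eqn:lb}.
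\end{proof}

\section{Counter programs and residue systems}
\label{sec:residue}

We now turn to universality. Fix a context-sensitive set $S$. From here on, a \emph{polynomial} is an element of $\Z[t]$, and inequalities between polynomials are meant for all $t\in\N$.

\begin{definition}
A \emph{program} is a finite directed graph in which each vertex $q$ is assigned a counter $a(q)$ and some vertices are \emph{guarded}. The two ends of each edge have different counters.

A \emph{run} at $t$ is a walk $(q_e)_{e\in\Z}$ together with integer vectors $c(e)$. The vector $c(e)$ arises from $c(e-1)$ by adding one to counter $a(q_e)$, and the new value of this counter is not divisible by $t$ if $q_e$ is guarded. The run has \emph{totals} $\beta$ if $q_{e+w}=q_e$ and $c(e+w)=c(e)+\beta$ for all $e$, where $w=\sum_a\beta_a\ge1$.
\end{definition}

A program can verify that a counter is nonzero modulo $t$, but it can only guess that it is zero. The totals will certify these guesses.

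\begin{lemma}\label{th:program}
There is a program with counters $1,\ldots,k$, $1',\ldots,k'$, $*$ and $\circ$, and a vector $\beta^0$ of positive polynomials, with the following properties, where $\eta(\beta):=\sum_{a=1}^k(t\beta_{a'}-\beta_a)$.
\begin{enumerate}
\item $\eta(\beta^0)=0$ and $\beta^0_*=1$.
\item If $t\in S$, there is a run with totals $\beta^0(t)$.
\item If $t\notin S$, the totals $\beta$ of any run satisfy $\eta(\beta)\ge0$, and $\eta(\beta)=0$ implies $\beta_*=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a nondeterministic finite control with $k$ counters in $\Z_t$, initially zero. Its only instruction adds one to a counter and reports whether the result is zero. Such a machine can accept $S$, by the usual simulation of tapes by counters \cite{FMR}, which we recall.

The control remembers which counters are zero. Adding one $t-1$ times, as timed by a spare counter, subtracts one. So we have ordinary counters in $[0,t-1]$ with overflow detection, and they can be copied, halved and doubled. Each can hold a stack of $\lfloor\log_2t\rfloor-1$ bits under a leading one. For $t\ge4$, a fixed number of them therefore hold two stacks of $O(\log t)$ bits, that is, the tape. The digits of $t$ are obtained from the value $t-1$. The cases $t<4$ are recognized by counting in the control.

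Represent the machine by a graph on a set $Q$ of vertices, each naming a counter and an outcome, \emph{zero} or \emph{nonzero}. Then $t\in S$ exactly when some walk from an initial to a final vertex has only true outcomes. A shortest such walk has fewer than $B:=|Q|t^k+1$ vertices.

Add a start vertex with counter $*$, leading to the initial vertices. For each $a\in\{1,\ldots,k\}$ add a block consisting of a zero and a nonzero vertex for counter $a$, with all four edges among them. A block may be entered at either vertex, but left only from its zero vertex. The final vertices lead to block $1$, block $a$ leads to block $a+1$, and block $k$ leads to the start. Guard all nonzero vertices. Directly after each zero vertex for counter $a$, insert a vertex with counter $a'$, through which all its outgoing edges pass. Finally, subdivide every edge by a vertex with counter $\circ$. Set
\[
\beta^0_a:=tB,\qquad\beta^0_{a'}:=B,\qquad\beta^0_*:=1,\qquad\beta^0_\circ:=1+k(t+1)B .
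\]
Then (1) holds. For (2), follow a shortest accepting walk, then raise each counter $a$ to $tB$ in its block with true outcomes, and repeat.

For (3), consider $t$ consecutive periods of a run. Counter $a$ is increased to a multiple of $t$ exactly $\beta_a$ times, always at a zero vertex. The zero vertices for $a$ are visited $t\beta_{a'}$ times. Hence $t\beta_{a'}\ge\beta_a$, and if $\eta(\beta)=0$, all outcomes along the run are true. If moreover $\beta_*>0$, the run visits the start repeatedly. It arrives there from the blocks, with counters $1,\ldots,k$ equal to zero modulo $t$, and it cannot return without passing through an accepting walk. So $t\in S$.
\end{proof}

Next we remove the finite control.

\begin{definition}
A \emph{residue system} consists of an odd $\gamma\ge5$, a dimension $d\ge2$ and a nonempty set $\rho\subseteq\Z_\gamma^{d+1}$. A \emph{path} at $t$ is a coordinatewise nondecreasing sequence $\xi(e)\in\Z^d$, indexed by consecutive integers, such that
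\begin{equation}\label{eqn:path}
(e,\xi(e))\bmod\gamma\in\rho,\qquad\xi_i(e)\not\equiv0\pmod{\gamma t}\quad(1\le i\le d).
\end{equation}
A finite path from $e$ to $e+w$ has \emph{length} $w$ and \emph{gain} $\xi(e+w)-\xi(e)$. An \emph{orbit} of length $w$ and gain $b$ is a path indexed by $\Z$ with $\xi(e+w)=\xi(e)+b$ for all $e$.
\end{definition}

\begin{lemma}\label{th:residue}
There are a residue system and positive polynomials $w^0$, $b^0_1,\ldots,b^0_d$, $\varphi_0,\ldots,\varphi_d$ and $M$ with the following properties, where $\Phi(w,b):=\sum_{i=1}^d\varphi_ib_i-\varphi_0w$.
\begin{enumerate}
\item $\Phi(w^0,b^0)\le-1$.
\item If $t\in S$, there is an orbit of length $w^0(t)$ and gain $b^0(t)$.
\item If $t\notin S$, every finite path of length $w$ and gain $b$ satisfies $\Phi(w,b)\ge-\varphi_0M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\gamma$ to be an odd multiple of $3$, so large that the vertices of the program can be named by integers in $[2,\gamma-2]$. Take one coordinate $\xi_a$ for each counter, and six \emph{register} coordinates $R_j^\pm$, $j\in\{0,1,2\}$. Put $\delta_a(q):=2$ if $a\ne a(q)$. If $a=a(q)$, put $\delta_a(q):=0$ when $q$ is guarded and $\delta_a(q):=1$ otherwise. For each $e\in\Z_\gamma$ and each edge $(q',q)$, the set $\rho$ contains the tuple with first entry $e$, with $\xi_a=\delta_a(q)$, and with
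\[
(R_j^+,R_j^-)=\begin{cases}(1,1)&e\equiv j\pmod 3,\\(q,-q)&e\equiv j+1\pmod3,\\(q',-q')&e\equiv j+2\pmod3.\end{cases}
\]
Let $w^0:=3\sum_a\beta^0_a$ and $b^0_a:=3\gamma\beta_a^0$, and let the six register entries of $b^0$ equal $\gamma w^0/3$. Put $M:=(\gamma t)^{d+1}$, $A:=1+5\gamma M$, and
\[
\zeta:=\sum_{\text{counters}}b_i+2\sum_{\text{registers}}b_i-5\gamma w,\qquad
\Phi(w,b):=2A^2\zeta+A\,\eta(b)-b_* .
\]
The coefficients $\varphi_i$ are positive. At $(w^0,b^0)$ we have $\zeta=\eta=0$ and $\Phi=-3\gamma$, which gives (1).

For (2), take a run with totals $\beta^0$ and put $\xi_a(e):=\gamma c_a(e)+\delta_a(q_e)$. Let $R_j^\pm(e)$ be $\gamma\lfloor(e-j)/3\rfloor$ plus the least positive residue prescribed by $e$ and the edge $(q_{e-1},q_e)$. The registers are nondecreasing and never divisible by $\gamma$. The increment of $\xi_a$ from $e-1$ to $e$ is
\begin{equation}\label{eqn:nominal}
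\gamma\cdot\mathbf 1[a=a(q_e)]+\delta_a(q_e)-\delta_a(q_{e-1}).
\end{equation}
It lies in $[0,\gamma)$, because $a(q_{e-1})\ne a(q_e)$. The guards give $\xi_a(e)\not\equiv0\pmod{\gamma t}$. So $\xi$ is the required orbit.

For (3), first consider an orbit of length $1\le w\le M$, with $w$ and all $b_i$ divisible by $\gamma t$. Each index $e$ determines an edge $(q'_e,q_e)$, periodically in $e$. Call $e$ a mismatch if $q'_e\ne q_{e-1}$, and let $f$ be the number of mismatches per period.

For $j\equiv e-2\pmod 3$, the residues of $R_j^\pm$ at $e-2,\ldots,e+1$ are $1,\pm q_{e-1},\pm q'_e,1$. Both registers thus gain at least $\gamma$ over these three steps. If $e$ is a mismatch, one of them gains at least $2\gamma$. So the registers gain at least $2\gamma w+\gamma f$ in all.

The increment of $\xi_a$ is nonnegative and congruent to \eqref{eqn:nominal} modulo $\gamma$. Hence it is at least \eqref{eqn:nominal}, except that at a mismatch the increment for $a=a(q_e)$ may fall short by $\gamma$. The values \eqref{eqn:nominal} add up to $\gamma w$ over all counters and one period. So the counter coordinates gain at least $\gamma w-\gamma f$, and $\zeta\ge\gamma f\ge0$.

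Note that $\sum_ib_i\le\zeta+5\gamma M$. If $\zeta\ge1$, this is at most $A\zeta$, and $\Phi\ge2A^2\zeta-A^2\zeta-A\zeta\ge0$. If $\zeta=0$, there is no mismatch and all increments equal \eqref{eqn:nominal}. Then $q_e$ and $c_a(e):=(\xi_a(e)-\delta_a(q_e))/\gamma$ form a run with totals $b_a/\gamma$, the guards being respected by \eqref{eqn:path}. By Lemma \ref{th:program}, either $\eta(b)\ge1$ and $\Phi\ge A-5\gamma M>0$, or $\eta(b)=b_*=0$ and $\Phi=0$.

Finally, take a finite path of length at least $M$. Two of its first $M+1$ points $(e,\xi(e))$ agree modulo $\gamma t$. The piece between them extends periodically to an orbit of the kind just treated. Cutting it out and translating the rest leaves a path, and does not increase $\Phi$. Repeating this, we reach a path of length less than $M$, for which $\Phi\ge-\varphi_0M$.
\end{proof}

\section{From residue systems to multiplicities}
\label{sec:mult}

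Number the instances of a symbol $i$ consecutively along $\Z$. The \emph{offset} of the $r$th instance, at position $p$, is $p-r\ell_i$. It stays constant across a short gap and grows by one across a long gap. Offsets will play the role of the coordinates of a path.

In our instances long gaps are so scarce that, most of the time, each symbol follows an arithmetic progression. The condition that these progressions avoid each other will express \eqref{eqn:path}. One very rare symbol will force the offsets to advance one step at a time.

Call two residues \emph{far} if their difference is not $0$ or $\pm1$.

\begin{lemma}\label{th:rigid}
Let $g\ge5$ be odd. Suppose that $f:\Z_g^s\to\Z_g$ sends any two vectors that are far in every coordinate to far residues. Then $f(v)=c\pm v_r$ for a fixed residue $c$, sign and index $r$.
\end{lemma}

\begin{proof}
Let $s=1$. The preimage of each pair $\{c,c+1\}$ contains no two far residues, so it has at most two elements. Summing over $c$ shows that it has exactly two. As $g$ is odd, $f$ is then a bijection. Its inverse sends neighbours to neighbours, so $f(v)=c\pm v$.

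In general, for $u\in\{\pm1\}^s$ the case $s=1$ gives $f(v+\lambda u)=f(v)+\lambda\,\partial_uf(v)$, where $\partial_uf(v):=f(v+u)-f(v)\in\{\pm1\}$. For another $u'\in\{\pm1\}^s$, it follows that $\partial_uf(v+\lambda u')$ is an affine function of $\lambda$. It takes at most two values and $g$ is odd, so it is constant. The vectors $u'$ generate $\Z_g^s$, so $\partial_uf$ is constant, and $f(v)=c+\sum_r\alpha_rv_r$.

All sums $\sum_r\pm\alpha_r$ equal $\pm1$. Changing one sign shows that $\alpha_r\in\{0,\pm1\}$. Two nonzero coefficients would give three distinct sums. Hence exactly one is nonzero.
\end{proof}

Two polynomials are \emph{comaximal} if they generate the unit ideal of $\Z[t]$. Their values are then coprime, and the Chinese remainder theorem applies to them in $\Z[t]$. We use G\"odel's family of such moduli.

\begin{lemma}\label{th:godel}
If $J!$ divides the polynomial $H$, then $H,1+H,\ldots,1+JH$ are pairwise comaximal.
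\end{lemma}

\begin{proof}
An ideal containing $1+iH$ and $H$ contains $1$. An ideal containing $1+iH$ and $1+jH$, with $i\ne j$, contains $j-i$, and hence $H$.
\end{proof}

\subsection{The alphabet}

Take the residue system of Lemma \ref{th:residue}, and put $h:=2d+3$ and $g:=h\gamma$. The \emph{principal} symbols are a \emph{clock} $Y$, \emph{workers} $X_1,\ldots,X_d$ and \emph{references} $O_1,\ldots,O_d$. Each has a \emph{label} in $\Z_g^\rho$, whose coordinate at $r=(r_0,\ldots,r_d)\in\rho$ is
\[
v(Y)_r:=hr_0,\qquad v(X_i)_r:=2i+hr_i,\qquad v(O_i)_r:=2i .
\]
For every vector in $\Z_g^\rho$ we add one or more \emph{auxiliary} symbols with that label. Let $V$ be the set of principal and auxiliary symbols, and $\nu:=|V|$. Two more symbols, the \emph{pacer} $Z$ and the \emph{filler}, complete the alphabet. Its size $n=\nu+2$ does not depend on $t$, and may be any sufficiently large integer.

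A pair in $V$ containing an auxiliary symbol is \emph{linked} if its labels are far in every coordinate, and \emph{free} otherwise.

\subsection{The multiplicities}

The following polynomials are chosen in order.

\begin{enumerate}
\item By Lemma \ref{th:godel}, give the free pairs $\{i,j\}$ factors $\pi_{ij}>4$ that are comaximal with each other and with $gt$. Let $G$ be $gt$ times their product. For $i\in V$, let $G_i$ be the product of $g$, of the $\pi_{ij}$ involving $i$, and of $t$ if $i$ is principal.
\item Put $w:=Gw^0$ and $b:=Gb^0$. Put $U_Y:=hw$, $U_{X_i}:=hb_i$, $U_{O_i}:=0$, and $U_i:=Gw$ for auxiliary $i$. Let $D:=\sum_{i\in V}U_i$.
\item Put $\ell_Y:=G_Y(1+5\nu^3D^2G^2)$, $K:=(\ell_Y-h)w$ and $H:=\nu!\,K\ell_Y$. Number the other symbols of $V$ by $i=1,\ldots,\nu-1$, and put $\ell_i:=G_i(1+iH)$. Let $L:=\nu GH$, which bounds all these $\ell_i$ and $\ell_Y$, and let $\Lambda:=L\prod_{i\in V}\ell_i$.
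\item Put $\Gamma:=13M\sum_{i=0}^d\varphi_i$. Choose $\ell_Z\ge16\Gamma D\Lambda$ with
\[
\ell_Z\equiv-1\pmod{\ell_Y},\qquad K\ell_Z\equiv U_i\pmod{1+iH}\quad(i\ne Y).
\]
A solution exists by Lemma \ref{th:godel}, and it can be made large by adding a multiple of $\Lambda$.
\item Put $N:=K\ell_Z$, $m_Z:=K$, and $m_i:=(N-U_i)/\ell_i$ for $i\in V$. The filler takes the remaining positions.
\end{enumerate}

Each $m_i$ is a polynomial. Indeed, $N\equiv-K\equiv U_Y\pmod{\ell_Y}$. For $i\ne Y$, the comaximal factors $G_i$ and $1+iH$ both divide $N-U_i$. Since $m_i>D\ge U_i$, the numbers $\ell_i$ and $U_i$ have the meaning given in Section \ref{sec:notation}.

All $\ell_i$ and $\ell_Z$ exceed $5\nu^3$, so the filler takes more than half of the positions. Its short and long gaps have lengths $1$ and $2$. Thus \emph{the filler has no bad gap exactly when no two other instances are adjacent}. By construction, for $i\neq j$ in $V$,
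\[
\gcd(\ell_i,\ell_j)=\begin{cases}gt&\text{if both are principal,}\\g&\text{if the pair is linked,}\\g\pi_{ij}&\text{if the pair is free.}\end{cases}
\]
Each of these numbers divides $G$.

\begin{definition}
A vector $x\in\Z^V$ is \emph{compatible} if $x_i$ and $x_j$ are far modulo $\gcd(\ell_i,\ell_j)$ for all $i\ne j$.
\end{definition}

By the Chinese remainder theorem, $x$ is compatible exactly when the progressions $x_i+\ell_i\Z$ stay at mutual distance at least $2$. If it is not, a violation occurs in any $3\Lambda$ consecutive positions.

\begin{lemma}\label{th:decode}
If $x$ is compatible, there are $c\in\Z_g$, a sign and $r\in\rho$ such that $x_i\equiv c\pm v(i)_r\pmod g$ for all principal $i$.
\end{lemma}

\begin{proof}
Choose one auxiliary symbol for each label $v$, and let $f(v)$ be its entry of $x$ modulo $g$. Lemma \ref{th:rigid} gives $f(v)=c\pm v_r$. A principal symbol $i$ with label $v$ is linked to the auxiliary symbols with labels $v+(\lambda,\ldots,\lambda)$, for $\lambda\ne0,\pm1$. So $x_i$ is far from every residue other than $f(v)$ and $f(v)\pm1$. This forces $x_i\equiv f(v)$.
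\end{proof}

\subsection{From orbits to cycles}

\begin{lemma}\label{th:complete}
If $t\in S$, then $\m(t)$ is tight.
\end{lemma}

\begin{proof}
\emph{Offsets.} Lemma \ref{th:residue} gives an orbit $\xi$ of length $w$ and gain $b$. Let $r(e):=(e,\xi(e))\bmod\gamma$, and put
\[
x_Y(e):=he,\qquad x_{X_i}(e):=2i+h\xi_i(e),\qquad x_{O_i}(e):=2i .
\]
For auxiliary $i$, let $x_i(e)$ be the integer in $[eG,(e+1)G)$ that is least subject to the following congruences. Modulo $g$, it equals $v(i)_{r(e)}$. For a free pair $\{i,j\}$ with $j$ principal, it equals $x_j(e)+2$ modulo $\pi_{ij}$. In each free pair of two auxiliary symbols, a fixed one of them has residue $0$ and the other has residue $2$ modulo $\pi_{ij}$.

Each $x(e)$ is compatible. Linked pairs are far modulo $g$, and free pairs are far modulo $\pi_{ij}$. Principal pairs are far modulo $h$, except for $X_i,O_i$, whose difference is a multiple of $h$ that is nonzero modulo $gt$ by \eqref{eqn:path}. Moreover, $x(e)$ is nondecreasing, and $x_i(e+w)=x_i(e)+U_i$ because $G$ divides $w$ and $b$. In particular, $0\le x_i(e+1)-x_i(e)\le D$.

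\emph{The pacer.} Put $Z$ at the positions $z_j:=j\ell_Z-2$, and let $e(j):=\lfloor j/(\ell_Y-h)\rfloor$, so that $e(j+K)=e(j)+w$. Near $z_j$, symbol $i$ will occupy the progression $x_i(e(j))+\ell_i\Z$. We need $x_i(e(j))$ to be far from $z_j$ modulo $\ell_i$.

For the clock, write $j=e(j)(\ell_Y-h)+j'$. The difference $x_Y(e(j))-z_j$ is congruent to $j'+2\in[2,\ell_Y-h+1]$, as required. For $i\ne Y$, the difference has period $K$ in $j$, since $N\equiv U_i\pmod{\ell_i}$. Adding a constant multiple of $G$ to all $x_i(e)$ preserves compatibility. As $G$ is invertible modulo $1+iH>3K$, some such constant avoids the at most $3K$ forbidden residues modulo $1+iH$.

\emph{Transitions.} If $e(j+1)=e(j)$, keep the same progressions from $z_j$ to $z_{j+1}$. Otherwise we must pass from $x:=x(e(j))$ to $x':=x(e(j)+1)$.

Call points $p\in x_i+\ell_i\Z$ and $p'\in x_{i'}+\ell_{i'}\Z$, with $i\ne i'$, \emph{close} if $|p-p'|\le D+1$. For a given pair of symbols, the points $p$ having a close partner have density at most
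\[
\frac{2D+3}{\operatorname{lcm}(\ell_i,\ell_{i'})}\le\frac{5DG}{H\ell_Y}.
\]
Call $\tau\in\Z$ \emph{unsafe} if, for some pair, such a point lies in $(\tau-D-1,\tau+DL+D+1]$. This interval contains at most $2DL$ integers. So the unsafe $\tau$ form a $\Lambda$-periodic set of density at most
\[
\frac{\nu^2}2\cdot2DL\cdot\frac{5DG}{H\ell_Y}=\frac{5\nu^3D^2G^2}{\ell_Y}<1 .
\]
Choose a safe $\tau\in(z_j+\Lambda,z_j+2\Lambda]$. For each $i$ and $u\ge1$, move the $u$th point of $x_i+\ell_i\Z$ after $\tau$ forward by $\min(u,x'_i-x_i)$. All gaps are then short or long. The points after $\tau+DL$ land on $x'_i+\ell_i\Z$, so the transition ends well before $z_{j+1}$.

Suppose that points of two different symbols end at distance at most $1$. They were close before the move. They were not both at or before $\tau$, since $x$ is compatible, nor both after $\tau+DL$, since $x'$ is compatible. Hence $\tau$ is unsafe, a contradiction.

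Do this for $0\le j<K$ and repeat with period $N$. Each $i\in V$ has $U_i$ long gaps per turn, hence $m_i$ instances. No two instances placed so far are equal or adjacent, so the filler completes a tight cycle.
\end{proof}

\subsection{From cycles to paths}

\begin{lemma}\label{th:sound}
If $t\notin S$ and $\kappa\in\N$, every cycle for $\kappa\m(t)$ has excess $E\ge\kappa/(12\Gamma)$.
\end{lemma}

\begin{proof}
\emph{Windows.} A gap of length $\ell_i-u$ or $\ell_i+1+u$, with $u\ge1$, contributes $u(u+1)\ge2u$ to $E$. So there are at most $E/2$ bad gaps. The values $\Delta-\ell_i$ for symbol $i$ add up to $\kappa U_i$, with $U_Z=0$. Hence any set of symbols has at most $\kappa\sum U_i+E/2$ long gaps, the sum being over that set.

Call a gap \emph{irregular} if it is bad, or if it is a long gap of $Z$ or of a reference. There are at most $E$ irregular gaps. In the interior of each regular gap of $Z$, select $4\Gamma D$ disjoint blocks of $3\Lambda$ consecutive positions. A gap of $Z$ is \emph{clean} if it is regular, it meets no irregular gap of another symbol, and one of its blocks meets no long gap of a symbol in $V$. Fix one such block as its \emph{window}.

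An irregular gap of a symbol other than $Z$ has length at most $\Lambda+1$ plus its contribution to $E$. So the number of regular gaps of $Z$ that it meets is at most $3$ plus that contribution. Irregular gaps therefore spoil at most $4E$ gaps of $Z$. A long gap of a symbol in $V$ meets at most two blocks, so at most $(2\kappa D+E)/(4\Gamma D)$ further gaps of $Z$ lack a window. Declare one more gap of $Z$ per turn unclean, if all are clean. The number $F$ of unclean gaps then satisfies
\begin{equation}\label{eqn:faults}
1\le F\le1+5E+\frac\kappa{2\Gamma}.
\end{equation}

A \emph{stretch} is a maximal sequence of consecutive clean gaps. There are at most $F$ stretches. Consider one, with windows $0,\ldots,J$. In window $j$, each $i\in V$ has a constant offset $x_i(j)$ and occupies all points of $x_i(j)+\ell_i\Z$. The filler has no bad gap there, so $x(j)$ is compatible. The offsets are nondecreasing in $j$, and those of the references are constant.

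By the constancy for $O_1$ and $O_2$, the sign and the residue $c$ in Lemma \ref{th:decode} do not depend on $j$. Reflecting the stretch negates the offsets and reverses the order of the windows, and it preserves all gap lengths. After a reflection, if needed, and a translation, we may assume that
\begin{equation}\label{eqn:normal}
x_i(j)\equiv v(i)_{r_j}\pmod g\quad\text{for all principal $i$, with some }r_j\in\rho .
\end{equation}

\emph{The clock.} By \eqref{eqn:normal}, $y_j:=(x_Y(j+1)-x_Y(j))/h$ is a nonnegative integer. Let $z_j=z_0+j\ell_Z$ be the instance of $Z$ between windows $j$ and $j+1$. Put $\psi_j:=x_Y(j)-z_0+j$, so that $\psi_j\equiv x_Y(j)-z_j\pmod{\ell_Y}$. Let $\chi_j$ be the number of multiples of $\ell_Y$ in $[\psi_j,\psi_{j+1})$, an interval of $hy_j+1$ integers.
\begin{itemize}
\item If $y_j=0$, then $Y$ occupies all of $x_Y(j)+\ell_Y\Z$ between the two windows. This set must miss $z_j$, so $\chi_j=0$.
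\item If $y_j=1$, then $\chi_j\le1$.
\item If $y_j\ge2$, then $\chi_j\le y_j/2$. This is clear for $\chi_j\le1$. Otherwise $hy_j\ge(\chi_j-1)\ell_Y\ge2h\chi_j$, as $\ell_Y\ge4h$.
\end{itemize}
Let $y:=\sum_jy_j$, and let $y'$ be the sum of those $y_j$ that are at least $2$. Then
\[
\frac{hy+J}{\ell_Y}-1\le\sum_j\chi_j\le y-\frac{y'}2,
\]
and therefore
\begin{equation}\label{eqn:clock}
\frac{y'}2\le\Big(1-\frac h{\ell_Y}\Big)y-\frac J{\ell_Y}+1 .
\end{equation}

\emph{The paths.} Cut the stretch at the steps with $y_j\ge2$, into at most $y'+1$ pieces. In each piece, $e=x_Y(j)/h$ runs through consecutive integers. Choose one window for each value $e$, and put $\xi_i(e):=(x_{X_i}(j)-x_{O_i}(j))/h$. This is a path. Indeed, the first condition in \eqref{eqn:path} follows from \eqref{eqn:normal}, and the second from the compatibility of $X_i$ and $O_i$.

These paths have total length $y-y'$. Their total gain in coordinate $i$ is at most $b'_i$, where $hb'_i$ is the number of long gaps of $X_i$ between the first and the last window. Lemma \ref{th:residue} gives
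\begin{equation}\label{eqn:budget}
\sum_{i=1}^d\varphi_ib'_i\ge\varphi_0(y-y')-\varphi_0M(y'+1)\ge\varphi_0(y-2My'-M).
\end{equation}

\emph{Summation.} From now on, let $J$, $y$, $y'$ and $b'_i$ denote sums over all stretches in one turn. Counting gaps of $Z$ and long gaps of $Y$ and $X_i$, we have
\[
J\ge\kappa K-2F,\qquad y\le\kappa w+E,\qquad b'_i\le\kappa b_i+E .
\]
Since $K=(\ell_Y-h)w$, summing \eqref{eqn:clock} gives
\[
0\le y'/2\le(1-h/\ell_Y)(y-\kappa w)+2F .
\]
Hence $y'\le2E+4F$ and $y\ge\kappa w-4F$. Summing \eqref{eqn:budget} now yields
\[
\sum_{i=1}^d\varphi_i(\kappa b_i+E)\ge\varphi_0(\kappa w-4ME-13MF).
\]
As $\Phi(w,b)\le-1$, this implies $\kappa\le\Gamma(E+F)$. With \eqref{eqn:faults} we obtain $\kappa\le2\Gamma+12\Gamma E$. Repeating the cycle multiplies $\kappa$ and $E$ by the same arbitrary factor, so $\kappa\le12\Gamma E$.
\end{proof}

\section{Universality for large alphabets}
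\label{sec:main}

The main result can now be assembled.

\begin{theorem}\label{th:main}
For a set $S\subseteq\N$, the following are equivalent.
\begin{enumerate}
\item $S$ is context-sensitive.
\item For some $n$ there is a vector $\m(t)\in\Z[t]^n$, positive on $\N$, such that $S=\{t\in\N:\m(t)\text{ is tight}\}$.
\end{enumerate}
When they hold, $n$ may be any sufficiently large integer, and $\m(t)$ and a positive polynomial $\Pi$ may be chosen so that, for all $t,\kappa\in\N$,
\[
\sigma^2_*(\kappa\m(t))-\LB(\m(t))\ \begin{cases}=0&\text{if }t\in S,\\\ge1/\Pi(t)&\text{if }t\notin S.\end{cases}
\]
\end{theorem}

\begin{proof}
Assume (1) and take the vector of Section \ref{sec:mult}. If $t\in S$, Lemma \ref{th:complete} gives a tight cycle, which may be repeated $\kappa$ times. If $t\notin S$, Lemma \ref{th:sound} and \eqref{eqn:lb} give the stated bound with $\Pi:=12\Gamma N$. This proves (2) and the last assertion.

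Assume (2). A nondeterministic machine guesses a cycle one position at a time. For each symbol it stores the count so far and the positions of the first and the latest instance. This suffices to check the multiplicities and all gaps, and it takes space $O(n\log N)=O(\log t)$.
\end{proof}

\begin{example}
There is a vector of integer polynomials $\m(t)$ that is tight exactly when $t$ is prime.
\end{example}

\begin{corollary}\label{th:hard}
There is $n_0$ such that the following hold for every fixed $n\ge n_0$.
\begin{enumerate}
\item Deciding whether $\m\in\N^n$ is tight is PSPACE-complete. So is deciding whether $\sigma^2_*(\m)$ is at most a given rational number.
\item Deciding whether some multiple of $\m$ is tight is PSPACE-hard.
\item For each $\alpha>0$, computing $\sigma^2_*(\m)$ within $N^{-\alpha}$ is PSPACE-hard.
\item Unless $\mathsf{NP}=\mathsf{PSPACE}$, there is no choice of optimal cycles $C(\m)$ for which the position of the $r$th instance of $a_k$ can be computed from $(\m,k,r)$ in time polynomial in $\log N$.
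\end{enumerate}
\end{corollary}

\begin{proof}
The true quantified Boolean formulas form a PSPACE-complete language that is decidable in linear space \cite{SM}. Prefix each binary encoding by a one, and apply Theorem \ref{th:main} to the resulting set of integers. The map $t\mapsto\m(t)$ is computable in polynomial time, which gives the hardness in (1) and (2). For membership in (1), the machine in the preceding proof can also accumulate $\sum\Delta^2$, and nondeterministic polynomial space equals PSPACE \cite{Savitch}.

For (3), take $\kappa:=(3\Pi(t))^{\lceil1/\alpha\rceil}$. The cycle length is at least $\kappa$, so the permitted error is at most $1/(3\Pi(t))$, which separates the two cases.

For (4), $\m$ fails to be tight exactly when $C(\m)$ has a bad gap. The pair $(k,r)$ locating that gap would be a polynomial certificate for a PSPACE-complete property.
\end{proof}

In particular, unless $\mathsf{P}=\mathsf{PSPACE}$, neither $P$ in Theorem \ref{th:exact} nor $1/\varepsilon$ in Theorem \ref{th:approx} can be replaced by its logarithm when $n\ge n_0$.

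\begin{corollary}\label{th:undec}
For every sufficiently large fixed $n$, no algorithm decides, given $\m(y)\in\Z[y]^n$ positive on $\N$, whether $\m(y)$ is tight for all $y\in\N$. The same holds for tightness at some $y$.
\end{corollary}

\begin{proof}
Let $S$ consist of the numbers $(x+y)^2+x$, with $x,y\in\N$, such that a fixed universal machine halts on input $x$ within $\log_2y$ steps. The pair $(x,y)$ is determined by this number, and both $S$ and its complement are decidable in linear space. Apply Theorem \ref{th:main} to each, and substitute $t=(x+y)^2+x$ for a given $x$. The family for $S$ is tight at some $y$ exactly when the machine halts on $x$. The family for the complement is tight at all $y$ exactly when it does not.
\end{proof}

\begin{remark}
The construction uses more than $g^{|\rho|}$ symbols, and we have made no attempt to reduce this number. It does not determine the smallest alphabet for which exact minimization is hard.
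\end{remark}

\section{Applications}
\label{sec:apps}

In the manufacturing systems that motivate \cite{GB}, symbols are product types and $\m$ is the production plan. For a fixed range of products, Theorem \ref{th:exact} gives the exact optimum at a cost that depends only logarithmically on the volume, provided that no product has a very small share. This condition is typical. Among all vectors in $\N^n$ with sum $N$, where $n\ge2$, a given entry takes a given value with probability at most $(n-1)/(N-1)$. So the fraction of vectors with some $m_k<\delta N$ is at most $n^2\delta$. When very rare products are present, Theorem \ref{th:approx} handles them by binary Euclidean rhythms, with a prescribed additive loss. In both cases the position of any given unit can be computed directly from the short description of the cycle.

A planner may be free to merge several production periods, keeping only the proportions of the products. By Corollary \ref{th:hard}, this freedom does not remove the difficulty of recognizing the plans that can be sequenced tightly, once the alphabet is large enough.

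Finally, Theorem \ref{th:main} bears on other measures of evenness. At the integers, a strictly convex function lies on or above the line through its values at $\ell_k$ and $\ell_k+1$, with equality only at those two points. So, if each symbol is charged any strictly convex function of its gap lengths, the resulting lower bound is attained exactly by the tight cycles. The characterization by context-sensitive sets, and the PSPACE-completeness of deciding whether the bound is attained, therefore hold for every raw moment of order at least two in \cite{GB}. They also hold for the mean waiting time in a cyclic broadcast with prescribed multiplicities, under any positive request rates.

\end{document}
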